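# An Anchored Hybrid Conjugate Gradient Projection Method for Monotone Equations That Need Not Have a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for conjugate gradient projection methods assume that the monotone equation $H(t)=0$ has a solution in the closed convex set $\mathscr C$. We remove this assumption together with Lipschitz continuity. For every continuous monotone $H$ on $\mathbb R^n$, $n\ge2$, a restarted and anchored modification of the method of Fang, Wang, and Ding drives the best feasible residual to $\inf_{\mathscr C}\|H\|$, with explicit evaluation bounds. Suppose that $H$ is $L$-Lipschitz, that some feasible point within distance $D$ of the start has residual at most $\delta$, and that $0<\varepsilon\le LD$. A center-of-gravity version then reaches residual $\delta+\varepsilon$ in $\max\{1,2\sqrt{LD\delta}/\varepsilon\}^{n-1}$ evaluations, up to logarithms and a polynomial in $n$. For $0<\delta\le LD/30$, this is optimal up to logarithms in each fixed dimension, even among randomized algorithms. When $\delta/\varepsilon$ and $\delta/(LD)$ are small in terms of $n$, it is optimal up to logarithms and a polynomial in $n$, so the constant 2 in the base is exact. Corresponding bounds hold for Hölder mappings.

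## 1. Introduction

We study the constrained system

$$H(t)=0,\qquad t\in\mathscr C. \tag{1}$$

Throughout, $n\ge2$, the set $\mathscr C\subseteq\mathbb R^n$ is nonempty, closed, and convex, and $H:\mathbb R^n\to\mathbb R^n$ is continuous and monotone:

$$(H(t)-H(t'))^T(t-t')\ge0,\qquad \forall t,t'\in\mathbb R^n. \tag{2}$$

Since (1) adds a constraint to a square system, an arbitrarily small error in the data can destroy its solvability. It is then natural to seek a feasible point of nearly least residual. This is in general a nonconvex global optimization problem.

Most derivative-free methods for (1) use the hyperplane projection of Solodov and Svaiter [2]. Fang, Wang, and Ding [1] combined it with a hybrid conjugate gradient direction. They proved $\liminf_k\|H(t_k)\|=0$ when (1) is solvable and $H$ is Lipschitz continuous. For related methods, Liu et al. [3] and Hamiss et al. [4] dispensed with Lipschitz continuity, and Jin et al. [5] studied Anderson acceleration. For unconstrained Lipschitz equations, Kimiaei et al. [6] obtained complexity $O(\varepsilon^{-2})$ for directions of conjugate gradient type, and the anchored extragradient method of Yoon and Ryu [7] attains $O(\varepsilon^{-1})$. All these results assume that a solution exists.

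Without constraints, the unsolvable case is covered by the theory of the infimal displacement vector, applied to the resolvent; see Pazy [8] and Park and Ryu [9]. With constraints, Combettes and Woodstock [10] relax inconsistent equations to a variational inequality. However, a solution of the variational inequality can have a residual far above the least one, as Example 1 below shows.

This paper modifies the method of [1] and proves three results.

1. Without solvability, Lipschitz continuity, or knowledge of any problem constant, the best residual converges to $\inf_{\mathscr C}\|H\|$ (Theorem 2). In particular, it tends to zero exactly when $\inf_{\mathscr C}\|H\|=0$.

2. For every modulus of continuity, the cost is governed by an explicit number $\kappa$, which is $2\sqrt{LD\delta}/\varepsilon$ in the Lipschitz setting of the abstract. A center-of-gravity version needs $\max\{1,\kappa\}^{n-1}$ evaluations, up to logarithms and a polynomial in $n$. The projection version needs an additional factor polynomial in the accuracy parameters, and its cost is independent of $n$ when $\kappa<1$ (Theorems 1 and 2).

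3. For Lipschitz and Hölder mappings with $\delta$ small relative to the permitted variation of $H$, there is a lower bound with the same exponent. It also has the same base in the limit where $\delta$ is negligible relative to both that variation and $\varepsilon$ (Theorem 3 and Corollary 1).

Convergence alone could be obtained by exhaustive search, so the substance lies in the evaluation counts. To our knowledge, these are new. We claim no better rate for solvable unconstrained equations.

Several of the tools are classical. Anchoring is a form of Tikhonov regularization [7, 11], and we choose anchors through Minty's parametrization of a monotone graph [12]. Nets on an enclosing sphere appear in Dudley's approximation of convex bodies [13], and random coverings of spheres in Rogers [14]. Vavasis [15] combined a grid with local descent to find stationary points. For the center-of-gravity method and for lower bounds by hidden perturbations, see [16]. Our restart schedule follows Levin's universal search [17].

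Section 2 motivates and states the algorithms. Section 3 proves convergence and the upper bounds, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Motivation and Algorithm

Fix $t_0\in\mathscr C$ and write $H_k=H(t_k)$. Let $B(t,R)$ denote a closed Euclidean ball and $P_{\mathscr C}$ the projection onto $\mathscr C$. The projection is nonexpansive and satisfies

$$(x-P_{\mathscr C}[x])^T(z-P_{\mathscr C}[x])\le0,\qquad \forall z\in\mathscr C. \tag{3}$$

The search direction of [1] is

$$d_0=-H_0,\qquad d_k=-H_k+\big((1-\varphi_k)\beta_k^1+\varphi_k\beta_k^2\big)d_{k-1}, \tag{4}$$

where

$$\beta_k^1=\frac{H_k^Tw_{k-1}}{\max\{\|H_{k-1}\|^2,\mu\|d_{k-1}\|\|w_{k-1}\|\}},\qquad \beta_k^2=\frac{\|H_k\|^2}{\mu(\|d_{k-1}\|^2+\|H_k\|^2)}. \tag{5}$$

Here $\mu>1$, $w_{k-1}=H_k-H_{k-1}+\|H_{k-1}\|(r_{k-1}-t_{k-1})$, and $r_{k-1}$ is the previous trial point. We allow any $\varphi_k\in[0,1]$, including the choice in [1]. That method finds $r_k$ by a line search along $d_k$, moves from $t_k$ along $-H(r_k)$, and projects onto $\mathscr C$. Without solvability, this iteration has to be changed.

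**Example 1.** Let $H(x,y)=(c^2x,\,1+2cx+y)$ with $0<c\le1$, and let $\mathscr C=\mathbb R\times\{0\}$ and $t_0=0$. The left side of (2) is $(c\Delta x+\Delta y)^2$, so $H$ is monotone. By induction, every $d_k$ and $H(r_k)$ is vertical, and the projection returns to $t_0$. Thus the method of [1] stays at residual 1, unless it halts at an infeasible trial point. The point $t_0$ even solves the variational inequality for $H$ on $\mathscr C$. Yet the feasible point $(-1/(2c),0)$ has residual $c/2$.

The difficulty is that the hyperplane with normal $H(r_k)$ may cut off a good point $z$ when $H(z)\ne0$. We compensate by adding a term $\lambda(t_k-a)$ to the normal. The main observation, Lemma 3, is that a suitable anchor $a$ can be found near one fixed sphere, and that an error in the anchor has only a quadratic effect.

For $0<\theta\le1$, fix a set $U(\theta)\subset B(0,1)$ such that every unit vector is within distance $\theta$ of $U(\theta)$, with

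$$U(1)=\{0\},\qquad |U(\theta)|\le7n^2\theta^{1-n}\ln(3n/\theta). \tag{6}$$

Lemma 2 shows that such sets exist. Call a tuple $\pi=(D,\delta,s,\tau,\theta)$ *admissible* if $\delta\ge0$, $0<10\tau\le s\le D$, and $0<\theta\le1$.

**Algorithm 1 (projection version).**

*Step 0.* Given an admissible $\pi$, set $\mu=\sqrt{s/\tau}$ and $N=\lceil9D^2/\tau^2\rceil$. Form the pairs

$$(\lambda,a)=(0,t_0)\quad\text{and}\quad(\lambda,a)=(\delta/D,\ t_0+2Du),\quad u\in U(\theta). \tag{7}$$

For each pair, perform one *run*: start from $t_0$ and execute Steps 1–3 for $k=0,\dots,N-1$.

*Step 1.* Evaluate $H_k$. If $H_k=0$, end the run.

*Step 2.* Compute $d_k$ from (4) and (5), and set

$$r_k=t_k+s\,d_k/\|d_k\|,\qquad v_k=H(r_k)+\lambda(t_k-a).$$

If $v_k=0$, end the run.

*Step 3.* Set $t_{k+1}=P_{\mathscr C}[t_k-\tau v_k/\|v_k\|]$.

*Step 4.* After all runs, return a point of least residual among those evaluated in Step 1.

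**Center-of-gravity version.** Use $N=\lceil3n\ln(8D/\tau)\rceil$, and begin each run with $K_0=B(t_0,4D)$ and $x_0=t_0$. Replace Step 3 by the following step.

*Step 3′.* Let $g_k=x_k-t_k$ if $\|x_k-t_k\|\ge\tau/2$, and let $g_k=v_k$ otherwise. Set

$$K_{k+1}=\{x\in K_k:g_k^T(x-x_k)\le0\}.$$

Let $x_{k+1}$ be the centroid of $K_{k+1}$, and set $t_{k+1}=P_{\mathscr C}[x_{k+1}]$.

Either version evaluates $H$ at most $T(\pi)=2N(1+|U(\theta)|)$ times. We count only these evaluations.

To remove the need to choose $\pi$, write each positive dyadic rational as $x=i2^j$ with $i$ odd, and put $W(x)=i^2(1+|j|)^2$. Then $\sum_x1/W(x)<3$. For a tuple $\pi$ of positive dyadic rationals, let $W(\pi)$ be the product of the five weights, so that

$$\sum_\pi 1/W(\pi)<3^5. \tag{8}$$

In particular, only finitely many admissible dyadic tuples have $W(\pi)T(\pi)$ below a given bound.

**Algorithm 2.** Fix a version of Algorithm 1. Apply it to all admissible tuples of positive dyadic rationals, in nondecreasing order of $W(\pi)T(\pi)$. Let $\hat t_j$ be a point of least residual among those evaluated in Step 1 during the first $j$ evaluations of $H$.

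## 3. Convergence Analysis

The bounds are expressed through the following data.

**(A1)** A point $z\in\mathscr C$ and numbers $D>0$, $\delta\ge0$ satisfy $\|z-t_0\|\le D$ and $\|H(z)\|\le\delta$.

**(A2)** A continuous nondecreasing function $\omega$ with $\omega(0)=0$ satisfies

$$\|H(t)-H(t')\|\le\omega(\|t-t'\|) \tag{9}$$

for all $t,t'\in B(t_0,8D)$.

These conditions do not restrict the problem. Every $z\in\mathscr C$ admits such $D$ and $\delta$, and $\omega$ exists by uniform continuity on a compact ball.

The first lemma controls the angle of the search direction. No other property of (4) will be used.

**Lemma 1.** *In Step 2, $d_k\ne0$ and*

$$-H_k^Td_k\ge(1-\tau/s)\|H_k\|\|d_k\|. \tag{10}$$

*Proof.* By (5), both $|\beta_k^1|\|d_{k-1}\|$ and $|\beta_k^2|\|d_{k-1}\|$ are at most $\|H_k\|/\mu$. Hence $\|d_k+H_k\|\le\|H_k\|/\mu$, which also holds for $k=0$. Since $\mu>1$ and $H_k\neq0$, we have $d_k\ne0$. Squaring gives

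$$-2H_k^Td_k\ge\|d_k\|^2+(1-\mu^{-2})\|H_k\|^2\ge2\sqrt{1-\mu^{-2}}\,\|H_k\|\|d_k\|.$$

As $\mu^{-2}=\tau/s$, this implies (10). □

**Lemma 2.** *Sets $U(\theta)$ with the covering property and (6) exist.*

*Proof.* The case $\theta=1$ is clear. Let $\theta<1$ and $\theta'=(1-1/n)\theta$. Take $X$ uniform on the unit sphere and set $u=\sqrt{1-\theta'^2}\,X$. For a unit vector $q$, the inequality $\|u-q\|\le\theta'$ is equivalent to $q^TX\ge\sqrt{1-\theta'^2}$.

This cap projects onto an $(n-1)$-dimensional ball of radius $\theta'$. The volumes $V_n$ of the unit balls satisfy $V_n\le2V_{n-1}$, so the cap has probability at least

$$\frac{V_{n-1}\theta'^{\,n-1}}{nV_n}\ge\frac{\theta^{n-1}}{2en}\ge\frac{\theta^{n-1}}{6n}.$$

Draw $M=\lfloor7n^2\theta^{1-n}\ln(3n/\theta)\rfloor$ independent copies of $u$. Since $M>6n^2\theta^{1-n}\ln(3n/\theta)$, the probability that none is within $\theta'$ of $q$ is less than $(3n/\theta)^{-n}$.

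By volume comparison, the sphere has a $(\theta/n)$-net with at most $(3n/\theta)^n$ points. With positive probability, the sample comes within $\theta'$ of every net point, and hence within $\theta$ of every unit vector. □

The next lemma shows that one of the pairs (7) compensates for the nonzero residual.

**Lemma 3.** *If (A1) holds, there are a point $z^*\in\mathscr C\cap B(t_0,3D)$ with $\|H(z^*)\|\le\|H(z)\|$ and a pair $(\lambda,a)$ in (7) such that*

$$\big(H(z^*)+\lambda(t-a)\big)^T(t-z^*)\ge-\theta^2\delta D,\qquad\forall t\in\mathscr C. \tag{11}$$

*Proof.* If $H$ has a zero $z^*$ in $\mathscr C\cap B(t_0,3D)$, take the pair $(0,t_0)$. Assume that it has none. Then $\delta>0$, and we put $\lambda=\delta/D$.

By Minty's theorem [12], $I+\sigma H$ is a bijection of $\mathbb R^n$ for every $\sigma\ge0$, since $H$ is continuous and monotone. Define $z_\sigma$ by $z_\sigma+\sigma H(z_\sigma)=z$. Applying (2) to $z$ and $z_\sigma$ gives $\|H(z_\sigma)\|\le\|H(z)\|\le\delta$. Moreover,

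$$z_\sigma-z_{\sigma'}+\sigma\big(H(z_\sigma)-H(z_{\sigma'})\big)=(\sigma'-\sigma)H(z_{\sigma'}).$$

Taking the inner product with $z_\sigma-z_{\sigma'}$ shows that $\|z_\sigma-z_{\sigma'}\|\le\delta|\sigma-\sigma'|$.

Consequently, $A(\sigma)=z_\sigma+H(z_\sigma)/\lambda$ is continuous and $\|A(\sigma)-z_\sigma\|\le D$. In particular, $\|A(0)-t_0\|\le2D$. Consider the relatively open subset of $[0,\infty)$ given by

$$\Sigma=\{\sigma\ge0:z_\sigma\in\operatorname{int}\mathscr C,\ \|A(\sigma)-t_0\|<2D\}.$$

If $\Sigma=[0,\infty)$, the path stays in $\mathscr C\cap B(t_0,3D)$ and $H(z_\sigma)=(z-z_\sigma)/\sigma\to0$ as $\sigma\to\infty$. A cluster point would be a zero in that set, contrary to our assumption.

Let $\sigma^*$ be the least nonnegative number outside $\Sigma$, and set $z^*=z_{\sigma^*}$. By continuity, or directly if $\sigma^*=0$, we have $z^*\in\mathscr C$ and $\|A(\sigma^*)-t_0\|\le2D$. Hence $\|z^*-t_0\|\le3D$.

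Either $\|A(\sigma^*)-t_0\|=2D$, or $z^*$ is a boundary point of $\mathscr C$ and its normal cone contains a ray. In both cases there is a vector $\nu$, possibly zero, with $\nu^T(t-z^*)\le0$ for all $t\in\mathscr C$, such that

$$a^*=z^*+(H(z^*)+\nu)/\lambda\quad\text{satisfies}\quad\|a^*-t_0\|=2D.$$

Choose $a\in t_0+2D\,U(\theta)$ with $\|a-a^*\|\le2D\theta$. Since

$$H(z^*)+\lambda(t-a)=\lambda(t-z^*)+\lambda(a^*-a)-\nu,$$

the left side of (11) is at least

$$\lambda\|t-z^*\|^2-2\lambda D\theta\|t-z^*\|\ge-\lambda D^2\theta^2=-\theta^2\delta D.\qquad\square$$

We now show that the run belonging to this pair succeeds.

**Lemma 4.** *Let $\pi=(D,\delta,s,\tau,\theta)$ be admissible. Suppose that (A1) holds, that (9) holds on $B(t_0,7D)$, and that $\varepsilon>0$ satisfies*

$$s(\varepsilon-\omega(s))\ge\theta^2\delta D+10\tau(\varepsilon+\delta). \tag{12}$$

*Then either version of Algorithm 1 returns $t\in\mathscr C$ with $\|H(t)\|\le\|H(z)\|+\varepsilon$.*

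*Proof.* Take $z^*$ and $(\lambda,a)$ from Lemma 3, and put $h=H(z^*)$. Suppose, for a contradiction, that every point evaluated in Step 1 of this run satisfies

$$\xi_k:=\|H_k\|-\|h\|-\varepsilon>0.$$

We first prove that

$$\|t_k-t_0\|\le6D\quad\Longrightarrow\quad v_k^T(t_k-z^*)>\tau\|v_k\|. \tag{13}$$

For such $k$, both $t_k$ and $r_k$ lie in $B(t_0,7D)$. Write

$$\begin{aligned}v_k^T(t_k-z^*)={}&(H(r_k)-h)^T(r_k-z^*)+(H(r_k)-h)^T(t_k-r_k)\\&+(h+\lambda(t_k-a))^T(t_k-z^*).\end{aligned}$$

Apply (2) to the first term, (9) and (10) to the second, and (11) to the third. This gives

$$v_k^T(t_k-z^*)\ge s(\varepsilon+\xi_k-\omega(s))-\tau\|H_k\|-\theta^2\delta D.$$

By (12), $\omega(s)\le\varepsilon$. Also, $\|t_k-a\|\le8D$. Therefore $\|v_k\|\le\|H_k\|+\varepsilon+8\delta$, while $\|H_k\|\le\delta+\varepsilon+\xi_k$. Using (12) again,

$$v_k^T(t_k-z^*)-\tau\|v_k\|\ge10\tau(\varepsilon+\delta)-\tau(3\varepsilon+10\delta)+(s-2\tau)\xi_k>0.$$

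This proves (13). In particular, the run does not end early at such an index.

*(i) Projection version.* Initially, $\|t_0-z^*\|\le3D$. Whenever $\|t_k-z^*\|\le3D$, inequality (13) applies, and nonexpansiveness gives

$$\|t_{k+1}-z^*\|^2\le\|t_k-z^*\|^2-2\tau\frac{v_k^T(t_k-z^*)}{\|v_k\|}+\tau^2<\|t_k-z^*\|^2-\tau^2.$$

By induction, $\|t_N-z^*\|^2<9D^2-N\tau^2\le0$, a contradiction.

*(ii) Center-of-gravity version.* Here $\|t_k-t_0\|\le\|x_k-t_0\|\le4D$, so (13) always applies. If $\|x_k-t_k\|\ge\tau/2$, then (3) gives

$$g_k^T(x_k-z^*)\ge\|g_k\|^2\ge(\tau/2)\|g_k\|.$$

Otherwise $g_k=v_k$, and $g_k^T(x_k-z^*)\ge(\tau/2)\|g_k\|$ follows from (13). Thus the ball $B(z^*,\tau/2)\subset K_0$ is contained in every $K_k$.

By Grünbaum's theorem [18], a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Hence $(\tau/(8D))^n\le(1-1/e)^N$. Since $(1-1/e)^3<1/e$, this contradicts the choice of $N$. □

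For $\varepsilon>0$, define

$$\Psi=\max_{0\le s\le D}s(\varepsilon-\omega(s)),\qquad \kappa=\sqrt{\frac{\delta D}{\Psi}},\qquad Q=\frac{D(\varepsilon+\delta)}{\Psi}. \tag{14}$$

Put $\kappa_+=\max\{1,\kappa\}$ and $\ell=\ln(2nQ)$. Note that $0<\Psi\le D\varepsilon$ and $Q\ge\kappa_+^2$. If $\omega(s)=Ls$ and $\varepsilon\le LD$, then

$$\Psi=\frac{\varepsilon^2}{4L},\qquad\kappa=\frac{2\sqrt{LD\delta}}{\varepsilon},\qquad Q=\frac{4LD}{\varepsilon}+\kappa^2.$$

All constants implied by $O(\cdot)$ below are absolute.

**Theorem 1.** *Let (A1) and (A2) hold, and let $\varepsilon>0$. With parameters depending only on $n,D,\delta,\omega,\varepsilon$, Algorithm 1 returns $t\in\mathscr C$ with $\|H(t)\|\le\|H(z)\|+\varepsilon$. The number of evaluations is*

*(i) $O\big(Q^2/(1-\kappa^2)^2\big)$ for the projection version, if $\kappa<1$;*

*(ii) $O\big(n^4Q^2\ell\,\kappa_+^{n-1}\big)$ for the projection version, for every $\kappa$;*

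*(iii) $O\big(n^3\ell^2\kappa_+^{n-1}\big)$ for the center-of-gravity version, for every $\kappa$.*

*Proof.* Set

$$\eta=1-\kappa^2\ \text{ in (i)},\qquad\eta=1/n\ \text{ in (ii) and (iii)}. \tag{15}$$

Let $s$ attain the maximum in (14), let $\tau=\eta\Psi/(10(\varepsilon+\delta))$, and let $\theta$ be the largest number in $(0,1]$ with $\theta^2\kappa^2\le1-\eta$. The tuple is admissible because $\Psi\le s\varepsilon$. The right side of (12) is at most $(1-\eta)\Psi+\eta\Psi=\Psi$, so Lemma 4 applies.

We have $D/\tau=10Q/\eta$. In (i), $\theta=1$, so there are two runs, each of length $O(Q^2/\eta^2)$.

In (ii) and (iii), $\theta\ge\sqrt{1-1/n}/\kappa_+$, and hence $\theta^{1-n}\le\sqrt e\,\kappa_+^{n-1}$. By (6), there are $O(n^2\ell\,\kappa_+^{n-1})$ runs. Their lengths are $O(n^2Q^2)$ and $O(n\ell)$, respectively. □

We can now state the global convergence theorem, which uses neither hypothesis of [1, Theorem 1].

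**Theorem 2.** *Let $H$ be continuous and monotone on $\mathbb R^n$, and let $\mathscr C$ be nonempty, closed, and convex. Then either version of Algorithm 2 satisfies*

$$\lim_{j\to\infty}\|H(\hat t_j)\|=\inf_{t\in\mathscr C}\|H(t)\|. \tag{16}$$

*Moreover, let $z,D,\delta,\omega$ be any data satisfying (A1) and (A2) with $\delta>0$, and let $\varepsilon>0$. Then $\|H(\hat t_j)\|\le\|H(z)\|+\varepsilon$ once $j$ exceeds any applicable bound of Theorem 1 multiplied by $O((\Lambda/\eta)^{10})$. Here $\eta$ is given by (15), and*

$$\Lambda=\ln(2Q/\eta)+|\ln D|+|\ln\delta|.$$

*Proof.* Given $x>0$, round it up or down to a multiple of the power of two lying in $(\eta x/40,\eta x/20]$. The result has relative error at most $\eta/20$ and weight

$$O\big(\eta^{-2}(\ln(2/\eta)+|\ln x|)^2\big).$$

Take $s,\tau,\theta$ from the proof of Theorem 1. Round $D,\delta$ up and $s,\tau/2,\theta$ down, leaving $\theta=1$ unchanged. The resulting tuple $\pi'=(D',\delta',s',\tau',\theta')$ is admissible. It satisfies (A1) with the same $z$, and $7D'\le8D$. Furthermore,

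$$\begin{aligned}\theta'^2\delta'D'+10\tau'(\varepsilon+\delta')&\le\Big[(1+\tfrac{\eta}{20})^2(1-\eta)+\tfrac{21}{40}\eta\Big]\Psi\\&\le(1-\tfrac{\eta}{20})\Psi\le s'(\varepsilon-\omega(s')).\end{aligned}$$

By Lemma 4, the call with $\pi'$ finds a point of residual at most $\|H(z)\|+\varepsilon$.

We have $D'/\tau'\le3D/\tau$, and either $\theta'=\theta=1$ or $\theta'\ge(1-1/(20n))\theta$. Thus $T(\pi')$ obeys the corresponding bound of Theorem 1, with a larger absolute constant. Also,

$$D/Q\le s\le D,\qquad\tau=\eta D/(10Q),\qquad(2Q)^{-1/2}\le\theta\le1,$$

so $W(\pi')=O((\Lambda/\eta)^{10})$.

Every tuple $\pi$ processed no later than $\pi'$ satisfies $T(\pi)\le W(\pi')T(\pi')/W(\pi)$. By (8), these calls together use at most $3^5W(\pi')T(\pi')$ evaluations. This proves the quantitative statement.

Finally, $z\in\mathscr C$ and $\varepsilon>0$ are arbitrary, and every $\hat t_j$ is feasible. This gives (16). □

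**Remark 1.** For a solvable Lipschitz problem, Theorem 1(i) with $\delta=0$ gives the familiar count $O((LD/\varepsilon)^2)$. The same order persists for unsolvable problems whenever $4\sqrt{LD\delta}\le\varepsilon\le LD$.

**Remark 2.** The set $U(\theta)$ need not be stored. For $\theta<1$, its points may be drawn one at a time as in Lemma 2. Only the single point $a^*$ of Lemma 3 has to be approximated, so Theorem 1 then holds with probability at least $1-(3n/\theta)^{-n}$. The projection version stores only a constant number of vectors in this form.

## 4. Optimality Results

In this section, $\omega(s)=Ls^p$ with $L>0$ and $0<p\le1$. We assume $\delta>0$ and $0<\varepsilon\le LD^p$. For larger $\varepsilon$, the point $t_0$ already has residual at most $\delta+\varepsilon$. Maximizing in (14) gives

$$\Psi=c_pL^{-1/p}\varepsilon^{1+1/p},\qquad c_p=\frac{p}{(1+p)^{1+1/p}}. \tag{17}$$

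Consider all problems $(H,\mathscr C,t_0)$ for which $H$ satisfies (2) and (9) on $\mathbb R^n$ and some $z$ satisfies (A1). An algorithm knows $\mathscr C,t_0,p,L,D,\delta,\varepsilon$, may be randomized, and may evaluate $H$ anywhere in $\mathbb R^n$. Let $\mathcal N$ be the least $T$ for which some algorithm, on every such problem, uses at most $T$ evaluations and returns, with probability at least $1/2$, a feasible point of residual at most $\delta+\varepsilon$.

Put

$$\rho=\frac{\delta}{LD^p},\qquad\gamma=4\rho+(\rho/c_p)^{p/2}.$$

For $p=1$, we have $\gamma\le1/2$ whenever $\delta\le LD/30$.

The following lemma provides a scalar function that lowers the residual locally at a controlled cost in monotonicity.

**Lemma 5.** *Let $\zeta,L_0>0$, $s_0=(\zeta/L_0)^{1/p}$, and $\psi=c_p\zeta s_0$. There is a function $\Phi:[0,1]\times\mathbb R\to[0,\zeta]$, nondecreasing in each variable, with the following properties.*

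*(a) $\Phi(\alpha,0)=\alpha\zeta$, and $\Phi(\alpha,y)$ is independent of $\alpha$ for $|y|\ge s_0$.*

*(b) $|\Phi(\alpha,y)-\Phi(\alpha',y')|\le\zeta|\alpha-\alpha'|+L_0|y-y'|^p$.*

*(c) $(\Phi(\alpha,y)-\Phi(\alpha',y'))(y-y')\ge-\psi(\alpha-\alpha')^2$.*

*Proof.* For $\alpha,s\ge0$, let

$$F(\alpha,s)=\max\{0,\ \zeta\alpha-L_0\alpha^{1-p}s^p\},$$

where $\alpha^0=1$. This function is convex and positively homogeneous, hence subadditive. We have $F(0,s)=0$ and, for $\alpha>0$, $F(\alpha,s)=\alpha\max\{0,\zeta-L_0(s/\alpha)^p\}$. Therefore $F$ is nondecreasing in $\alpha$ and nonincreasing in $s$, and the maximization that gave (17) shows that

$$sF(\alpha,s)\le\psi\alpha^2. \tag{18}$$

Define

$$\Phi(\alpha,y)=\begin{cases}F(\alpha,-y),&y\le0,\\ \zeta-F(1-\alpha,y),&y\ge0.\end{cases}$$

The two formulas agree at $y=0$. Monotonicity in each variable and (a) are immediate.

We claim that, for $\alpha\le\alpha'$ and $y'\le y$,

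$$\Phi(\alpha',y')-\Phi(\alpha,y)\le F(\alpha'-\alpha,\,y-y'). \tag{19}$$

If $y\le0$ or $y'\ge0$, this is subadditivity of $F$. Otherwise, split the segment joining $(\alpha',y')$ to $(\alpha,y)$ where its second coordinate vanishes. Add the inequalities for the two pieces and use homogeneity to obtain (19).

For (c), we may assume $y\ge y'$. If $\alpha\ge\alpha'$, the product is nonnegative. If $\alpha<\alpha'$, combine (19) with (18).

For (b), inequality (19) with $y=y'$ gives the bound in $\alpha$. For fixed $\alpha$, the bound in $y$ on each half-line follows from $|s^p-s'^p|\le|s-s'|^p$. If $y'<0<y$, Hölder's inequality gives

$$\Phi(\alpha,y)-\Phi(\alpha,y')\le L_0\big(\alpha^{1-p}|y'|^p+(1-\alpha)^{1-p}y^p\big)\le L_0(y-y')^p.\qquad\square$$

**Theorem 3.** *Let $\delta>0$, $0<\varepsilon\le LD^p$, and $\gamma\le1/2$. Then*

$$\mathcal N+1\ge\tfrac12(b\kappa)^{n-1},$$

*where*

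$$b=(1-\gamma)^{\frac1{2p}}\max\left\{\Big(1+\frac{2\delta}{\varepsilon}\Big)^{-\frac{1+p}{2p}},\ \frac{2^{-\frac{1+p}{2p}}}{\sqrt{40}}\right\}. \tag{20}$$

*Proof.* Write $t=(x,y)\in\mathbb R^{n-1}\times\mathbb R$, and let $e_n$ be the last coordinate vector. Set

$$t_0=0,\qquad\mathscr C=\{(x,0):\|x\|\le D\},\qquad Z=\{(x,y):\|x\|\le2D,\ |y|\le D\}.$$

*(i) Background mappings.* We use two choices of $(G,\zeta,m)$:

$$G(t)=\delta\big(P_{B(0,2)}[x/D],\,0\big),\qquad\zeta=\varepsilon+2\delta,\qquad m=1; \tag{21}$$

$$G(t)=\delta P_{B(0,1)}[t/D+2e_n]+\delta P_{[-1,1]}[y/D]\,e_n,\qquad\zeta=2\varepsilon,\qquad m=40. \tag{22}$$

Projections are monotone and nonexpansive. Thus, in both cases, $G$ is monotone, bounded in norm by $2\delta$, and $(2\delta/D)$-Lipschitz. Hence

$$\|G(t)-G(t')\|\le4\delta\min\{1,\|t-t'\|/D\}. \tag{23}$$

Both choices also satisfy

$$(G(t)-G(t'))^T(t-t')\ge\frac{\delta}{mD}\|x-x'\|^2,\qquad t,t'\in Z, \tag{24}$$

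$$\|G(t)\|\le\delta,\qquad\|G(t)+\zeta e_n\|>\delta+\varepsilon,\qquad t\in\mathscr C. \tag{25}$$

For (21), these statements are immediate. For (22), put $\tilde t=t/D+2e_n$ and $q=\tilde t/\|\tilde t\|$. In the interior of $Z$, we have $1<\|\tilde t\|<4$ and $q_n\ge1/\sqrt5$. The Jacobian of $G$ there is

$$\frac\delta D\Big(\frac{I-qq^T}{\|\tilde t\|}+e_ne_n^T\Big)\succeq\frac{\delta}{4D}(I-qq^T+e_ne_n^T)\succeq\frac{\delta}{40D}I,$$

because the least eigenvalue of $e_ne_n^T-qq^T$ is $-\sqrt{1-q_n^2}\ge-2/\sqrt5$. Integration along segments and continuity give (24). On $\mathscr C$, we have $G=\delta q$ and $q_n\ge2/\sqrt5$. Therefore $q^T(G+2\varepsilon e_n)>\delta+\varepsilon$, which proves (25).

*(ii) Parameters.* For either choice, apply Lemma 5 with $L_0=(1-\gamma)L$, and let $R=\sqrt{m\psi D/\delta}$. By (17),

$$\frac DR=\kappa\,m^{-1/2}(1-\gamma)^{\frac1{2p}}(\varepsilon/\zeta)^{\frac{1+p}{2p}}.$$

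It therefore suffices to prove, for both choices, that

$$\mathcal N+1\ge\tfrac12(D/R)^{n-1}. \tag{26}$$

We may assume $R<D$. Then $c_pL_0s_0^{1+p}=\psi<\delta D$. Since $\rho/c_p\le\gamma^{2/p}\le1/4$,

$$(s_0/D)^{1+p}<\frac{\rho}{(1-\gamma)c_p}\le\frac12.$$

Thus $s_1:=(\zeta/L)^{1/p}\le s_0<D$. It follows that

$$R^2\ge\frac{c_p\zeta s_1D}{\delta}=\frac{c_ps_1^2}{\rho}\Big(\frac{s_1}{D}\Big)^{p-1}\ge\frac{c_ps_1^2}{\rho},$$

and hence

$$\zeta/R^p=L(s_1/R)^p\le L(\rho/c_p)^{p/2}. \tag{27}$$

*(iii) The hard problems.* For $u\in\mathbb R^{n-1}$ with $\|u\|\le D$, define

$$H_u(t)=G(t)+\Phi\big(\min\{1,\|x-u\|/R\},\,y\big)e_n,\qquad H_\infty(t)=G(t)+\Phi(1,y)e_n.$$

The mapping $H_\infty$ is monotone. By Lemma 5(a), $H_u=H_\infty$ outside the interior of the convex set

$$\Omega_u=\{(x,y):\|x-u\|\le R,\ |y|\le D\}\subset Z.$$

For $t,t'\in\Omega_u$, inequality (24) and Lemma 5(c) give

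$$(H_u(t)-H_u(t'))^T(t-t')\ge\Big(\frac{\delta}{mD}-\frac{\psi}{R^2}\Big)\|x-x'\|^2=0.$$

Any segment splits into at most three closed pieces, each contained in $\Omega_u$ or disjoint from its interior. The component of $H_u$ along the segment is nondecreasing on each piece. Hence $H_u$ is monotone on $\mathbb R^n$.

With $\Delta=\|t-t'\|$, Lemma 5(b), (23), and (27) yield

$$\begin{aligned}\|H_u(t)-H_u(t')\|&\le4\delta\min\{1,\Delta/D\}+\zeta\min\{1,\Delta/R\}+L_0\Delta^p\\&\le\big(4\rho+(\rho/c_p)^{p/2}+1-\gamma\big)L\Delta^p=L\Delta^p.\end{aligned}$$

Finally, $H_u(u,0)=G(u,0)$, so $z=(u,0)$ satisfies (A1) by (25). Thus every $H_u$ belongs to the problem class. Again by (25), every point of $\mathscr C\setminus\Omega_u$ has residual greater than $\delta+\varepsilon$.

*(iv) Counting evaluations.* Take an algorithm that uses at most $T$ evaluations on the class, and fix its random choices. Run it on $H_\infty$, interrupting it if it requests more than $T$ evaluations. Its queries and possible output form a set of at most $T+1$ points, independent of $u$.

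If this set misses $\Omega_u$, the run on $H_u$ is identical. In that case it is not interrupted, and its output fails. For $u$ uniform in the $(n-1)$-dimensional ball of radius $D$, a fixed point belongs to $\Omega_u$ with probability at most $(R/D)^{n-1}$.

Averaging over $u$ and the random choices, the success probability is at most $(T+1)(R/D)^{n-1}$. It must be at least $1/2$, which proves (26). □

**Corollary 1.** *Under the assumptions of Theorem 3,*

$$c\,\kappa_+^{n-1}\le\mathcal N+1\le O\big(n^3\ell^2\kappa_+^{n-1}\big), \tag{28}$$

*where $c>0$ depends only on $n$ and $p$. If also $\gamma\le1/n$ and $\delta\le\varepsilon/n$, then $c$ can be chosen to depend only on $p$.*

*Proof.* The upper bound is Theorem 1(iii). For $\kappa\le1$, the lower bound follows from $\mathcal N+1\ge1$. For $\kappa>1$, apply Theorem 3. The second term in (20) bounds $b$ below by a positive constant depending only on $p$. Under the additional conditions, the first term gives

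$$b^{n-1}\ge\exp\Big(-\frac1{2p}-\frac{1+p}{p}\Big).\qquad\square$$

For fixed $n,p,L,D,\delta$ with $\gamma\le1/2$, the optimal dependence on the accuracy is therefore $\varepsilon^{-(1+p)(n-1)/(2p)}$, up to logarithms. A full grid search uses order $\varepsilon^{-n/p}$ points.

The additional conditions in Corollary 1 are compatible with every prescribed $n$ and $\kappa>0$. Indeed, if $\delta=\kappa^2\Psi/D$, then $\delta/\varepsilon$ and $\gamma$ tend to zero with $\varepsilon$. In this regime, the Lipschitz case of (28) reads

$$c\,\max\Big\{1,\frac{2\sqrt{LD\delta}}{\varepsilon}\Big\}^{n-1}\le\mathcal N+1\le O(n^3\ell^2)\max\Big\{1,\frac{2\sqrt{LD\delta}}{\varepsilon}\Big\}^{n-1},$$

with an absolute constant $c>0$.

## 5. Conclusion

With anchors and restarts, the hybrid conjugate gradient projection method approaches the least feasible residual of every continuous monotone mapping on $\mathbb R^n$. Neither solvability nor Lipschitz continuity is required. For Lipschitz and Hölder mappings in the range of Theorem 3, the center-of-gravity version has optimal evaluation complexity up to logarithms in fixed dimension. Under the additional conditions of Corollary 1, the base of the exponential dependence on the dimension is also exact.

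These are results on evaluation complexity, and no numerical performance is claimed. Computing centroids is expensive, and the schedule in Algorithm 2 has a large, although polynomial, overhead. The exact base when $\varepsilon$ is comparable to or smaller than $\delta$ remains open.
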